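# Sampling the Branching Structure of Spatio-Temporal Self-Exciting Processes: A Worst-Case Threshold at Negative Binomial Dispersion One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood inference for a self-exciting process averages over the unobserved branching structure. This average has a closed form when all events have the same Poisson offspring law. We ask when it remains computable beyond that model. For every log-concave offspring law, we prove that the Gibbs sampler that updates one parent at a time mixes on every data set in time polynomial in the number of events and the largest triggering-to-background ratio. The likelihood can then be approximated in polynomial time as well. This covers negative binomial offspring with dispersion $\alpha\ge1$, and the threshold is sharp: for every fixed $\alpha<1$, both tasks are intractable unless NP = RP. Finding the most probable branching structure is NP-hard for every finite $\alpha$, including those for which sampling is tractable. Finally, an arbitrarily slow exponential decay of Poisson triggering across generations makes sampling intractable unless NP = RP. The hardness results concern worst-case data in the plane. They hold for each fixed regular, separable, isotropic kernel with bounded support and a latent period.

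**Keywords:** spatio-temporal self-exciting point process • branching structure • Gibbs sampler • superspreading • computational complexity

## 1. Introduction

Self-exciting point processes are standard models for earthquakes, infections, crimes, and service requests; see Reinhart (2018). In their cluster representation (Hawkes and Oakes 1974), each event is either an *immigrant* or the child of an earlier event. These attributions form the *branching structure*. Estimation is easy when this structure is known, but the data usually contain only times and locations.

### 1.1. Existing Approaches and Challenges

*Soft clustering* averages over the conditional distribution of the branching structure, or samples from it. Examples are the expectation-maximization (EM) method (Veen and Schoenberg 2008) and stochastic declustering (Zhuang et al. 2002). *Hard clustering* commits to one structure. Zhang et al. (2024) take the second route in their clustering-then-estimation method. They argue that EM (1) is exposed to model misspecification, (2) is computationally expensive, and (3) cannot handle triggering functions that change between generations.

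These objections raise the question of how flexible a model can be before soft clustering becomes infeasible. The usual E-step relies on Poisson offspring, which makes the parents of different events conditionally independent. Data often contradict this assumption. Shebalin et al. (2020) report geometric offspring counts for earthquakes. Lloyd-Smith et al. (2005) fit negative binomial counts to outbreaks, with dispersion near 0.16 for SARS. Under such laws, or under generation dependence, the likelihood of $n$ events is a sum of up to $n!$ terms that no longer factorizes.

### 1.2. Contribution

Our results are as follows.

1. For every log-concave offspring law and every kernel, the natural Gibbs sampler mixes in time polynomial in $n$ and the largest triggering-to-background ratio (Theorem 1). The data are arbitrary, and clusters may overlap to any extent.
2. For every fixed negative binomial dispersion $\alpha<1$, approximating the log-likelihood within $n^{1-\varepsilon}$ is NP-hard, and sampling is intractable (Theorem 2). The same holds for unobserved Pareto fertilities.
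3. Finding the most probable structure is NP-hard for every negative binomial law (Theorem 3). Thus, for $1\le\alpha<\infty$, soft clustering is tractable although optimal hard clustering is NP-hard.
4. Sampling is intractable under the exponential decay across generations proposed by Zhang et al. (2024), for every positive decay rate (Theorem 4).

Items 2–4 are worst-case statements for a fixed planar kernel with bounded support and a latent period (Assumption 1). "Intractable" means that no randomized polynomial-time algorithm exists unless NP = RP.

**Table 1.** Worst-Case Complexity for Kernels Satisfying Assumption 1

| Offspring law | Soft clustering and likelihood | Most probable structure |
|---|---|---|
| Poisson | Closed form (known) | Closed form (known) |
| Negative binomial, $1\le\alpha<\infty$ | Polynomial | NP-hard |
| Negative binomial, $0<\alpha<1$ | Intractable | NP-hard |
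| Any log-concave law | Polynomial | Depends on the law |
| Poisson, decaying across generations | Intractable | Not studied |

## 2. Literature Review

We first review flexible self-exciting models and then the sampling results on which we build.

### 2.1. Self-Exciting Processes Beyond Poisson Offspring

Baudin (1981) derived the likelihood of a Poisson cluster process and judged it too complex to use. Rasmussen (2013) uses the branching structure in Markov chain Monte Carlo. Lee et al. (2016) do so with random fertilities, a model also studied by Sornette (2026). Generation-dependent triggering was introduced by Fierro et al. (2015); see also Mehrdad and Zhu (2014) and the Ancestor Hawkes process of Ross and Deutsch (2026). We know of no earlier complexity threshold for branching structure inference in these models.

### 2.2. Sampling and Counting Algorithms

The closest work is that of Sontag and Roy (2011) on latent Dirichlet allocation, whose posterior resembles ours under negative binomial offspring. They (1) observe that log-concave sampling applies when the Dirichlet parameter is at least one, (2) prove sampling hard when that parameter shrinks rapidly with the instance, and (3) prove hardness of maximum a posteriori problems. They leave the general sampling question open. Their first observation already gives a polynomial-time sampler for negative binomial offspring with $\alpha\ge1$, and Theorem 3 is a planar counterpart of their third. Our main additions are the treatment of all log-concave laws, the guarantee for the Gibbs sampler itself, and hardness at every fixed $\alpha<1$.

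Our posterior also generalizes the distribution on matchings studied by Jerrum and Sinclair (1989). Chen and Gu (2024) prove rapid mixing for log-concave vertex weights on graphs of bounded degree. Here degrees are unbounded, and the vertex weights $k!\,p_k$ need not be log-concave even when the offspring law $p$ is. We use their coupling and convert it into a functional inequality, in the spirit of Chen et al. (2025). We remove the factorials with exponential variables, a device used by Barvinok (2008). The resulting density is controlled by the Lorentzian polynomials of Brändén and Huh (2020).

## 3. Model Description and Problem Statement

Section 3.1 defines the process, and Section 3.2 states the computational tasks.

### 3.1. Self-Exciting Process with a General Offspring Law

Let $W\subset\mathbb R^d\times\mathbb R$ be a bounded space-time window. Let $h$ be a probability density on displacements with a positive time lag. Let $p=(p_k)_{k\ge0}$ be a law with $p_0>0$, mean $m$, and generating function $G$.

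**Definition 1.** Immigrants form a Poisson process on $W$ with intensity $\mu>0$. Each event independently has a number of children with law $p$, displaced independently according to $h$. Children outside $W$ are discarded.

Poisson $p$ gives the usual process with triggering function $mh$. The negative binomial law with dispersion $\alpha>0$ satisfies

$$\frac{p_{k+1}}{p_k}=\frac{m}{m+\alpha}\cdot\frac{k+\alpha}{k+1}.$$

It is geometric at $\alpha=1$ and tends to the Poisson law as $\alpha\to\infty$.

**Definition 2.** A nonnegative sequence $s$ with $s(0)>0$ is *log-concave* if its support is an interval and $s(k)^2\ge s(k-1)s(k+1)$ for all $k\ge1$.

Poisson, binomial, uniform, and geometric laws are log-concave, as are their upper truncations. The negative binomial law is log-concave exactly when $\alpha\ge1$.

### 3.2. Problem Definition

The data are events $x_1,\dots,x_n$ with strictly increasing times. A branching structure $\sigma$ is a set of links $(u,v)$ with $u<v$, containing at most one link into each $v$. Let $k_u=k_u(\sigma)$ be the number of children of $u$. Define

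$$H_u=\int_W h(y-x_u)\,dy,\qquad w_{uv}=\frac{h(x_v-x_u)}{\mu(x_v)},\qquad q_u(k)=\frac{G^{(k)}(1-H_u)}{k!\,G(1-H_u)}.$$

The retained children of $u$ have Janossy density $G^{(k)}(1-H_u)\prod_{i\le k}h(y_i-x_u)$. Hence the likelihood is the explicit factor $e^{-\int_W\mu}\prod_v\mu(x_v)G(1-H_v)$ multiplied by

$$Z=\sum_\sigma\ \prod_{(u,v)\in\sigma}w_{uv}\ \prod_u k_u!\,q_u(k_u).\tag{1}$$

The posterior probability $\pi(\sigma)$ is the summand divided by $Z$. We study three tasks:

1. **Soft clustering:** draw a structure whose law is within $\varepsilon$ of $\pi$ in total variation.
2. **Likelihood evaluation:** compute $Z$ within a factor $e^{\varepsilon}$, with probability at least $3/4$.
3. **Hard clustering:** find a structure that maximizes $\pi$.

The model is fixed, and its constants and functions are computable in polynomial time. The input consists of the window and the events. For the first two tasks, polynomial time means polynomial in the input length and $1/\varepsilon$.

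## 4. Methodology

Section 4.1 describes the sampler, and Section 4.2 gives its guarantee. All proofs are in the supplements.

### 4.1. Sampling the Branching Structure

**Algorithm 1** (Gibbs Sampler)

Start with every event an immigrant. At each step, do nothing with probability $1/2$. Otherwise:

1. Choose an event $v$ uniformly, delete the link into $v$ if there is one, and update the counts $k_u$.
2. Make $v$ an immigrant with weight $1$, or a child of $u<v$ with weight $w_{uv}(k_u+1)\,q_u(k_u+1)/q_u(k_u)$.

This chain is reversible with respect to $\pi$.

### 4.2. Mixing Time

The largest triggering-to-background ratio enters through

$$\Lambda=\max\Big\{1,\ \max_{u<v}w_{uv}\,q_u(1)\Big\}.$$

**Theorem 1.** *Suppose that $p$ is log-concave. There is an absolute constant $C$ such that, for every kernel, background intensity, and data set, Algorithm 1 has spectral gap at least $1/(Cn^{26}\Lambda^8)$. Its law is within $\varepsilon$ of $\pi$ after*

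$$Cn^{26}\Lambda^8\{n\log(3n\Lambda)+\log(1/\varepsilon)\}$$

*steps. Given $w$ and $q$, likelihood evaluation takes a number of arithmetic operations polynomial in $n$, $\Lambda$, and $1/\varepsilon$.*

We have $q_u(1)\le m/p_0$. Thus $\Lambda$ is bounded by a constant of the model whenever $h$ is bounded and $\mu$ is bounded below. The proof uses only the log-concavity of each $q_u$, so the kernel and offspring law may depend on observed marks. We have not optimized the exponents, and they are too large to guide practical run lengths.

The difficulty is that the factor $k_u!$ attracts children to parents that already have many, whereas $q_u$ repels them. The proof separates these effects by attaching a continuous variable $\kappa_u$ to each event. Given $\kappa$, only the repulsion remains, and a discrepancy between two structures travels along a single trail. The attraction is carried by the law of $\kappa$, which we show is log-concave.

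## 5. Computational Limits

We now show that Theorem 1 is sharp within the negative binomial family, and then turn to hard clustering and generation dependence.

**Assumption 1.** *The spatial dimension is two, $\mu$ is constant, and $h(s,t)=h_1(|s|)h_2(t)$, where:*

1. *$h_1$ is positive and Lipschitz on a bounded interval $[0,r_0)$ and zero elsewhere;*
2. *$h_2$ is positive and Lipschitz on $(t_0,t_1)$ and zero elsewhere, with $0<t_0<t_1<\infty$.*

The latent period $t_0$ prevents nearly simultaneous events from triggering one another. If tied times are allowed in the input, the proofs also apply with $t_0=0$.

### 5.1. Superspreading

**Assumption 2.** *Given an unobserved fertility $X$, the number of children is Poisson with mean $X$. For some $\alpha<1$ and $\beta\ge0$, the law of $X$ has, for all large $x$, a density between two positive constant multiples of $x^{\alpha-1}e^{-\beta x}$.*

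Gamma fertilities give every negative binomial law with $\alpha<1$. Pareto and inverse Gaussian fertilities also qualify, with negative $\alpha$.

**Theorem 2.** *Fix a model satisfying Assumptions 1 and 2.*

1. *For every $\varepsilon>0$, approximating $\log Z$ within $n^{1-\varepsilon}$ is NP-hard.*
2. *Unless NP = RP, neither soft clustering nor likelihood evaluation has a polynomial-time algorithm.*
3. *There are $c>0$ and arbitrarily large data sets on which Algorithm 1 has spectral gap at most $\exp(-cn^{1/6})$.*

To see the mechanism, place possible parents around a cycle, with many children between each adjacent pair. The data nearly determine the sum of each pair's fertilities. When $\alpha<1$, each parent has a mild preference for small fertility. These preferences multiply around the cycle, and the posterior concentrates on the two alternating patterns of large and small fertilities. The cycle therefore stores one bit.

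### 5.2. Hard Clustering

For Poisson offspring, a most probable structure gives each event its most probable attribution. Any negative binomial overdispersion changes this.

**Theorem 3.** *Under Assumption 1, hard clustering is NP-hard for every fixed negative binomial law with $0<\alpha<\infty$.*

This result concerns the most probable structure. It does not restrict clustering rules that make no claim to find it.

### 5.3. Different Triggering Functions

Suppose now that an event of generation $j\ge0$ has a Poisson number of children with mean $m_{j+1}$ and displacement density $h$. As in (1), let $Z$ be the likelihood divided by the contribution of the all-immigrant structure.

**Theorem 4.** *Suppose that Assumption 1 holds and $m_1e^{-m_2}>m_2e^{-m_3}$. Unless NP = RP, neither soft clustering nor likelihood evaluation has a polynomial-time algorithm.*

The decay proposed by Zhang et al. (2024) is $m_j=me^{-\gamma(j-1)}$. For $0<m<1$, it satisfies the condition for every $\gamma>0$, because $\gamma>m_2(1-e^{-\gamma})$. At $\gamma=0$, the posterior has a closed form.

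## 6. Conclusion

With a bounded triggering-to-background ratio, soft clustering and likelihood evaluation take polynomial time for every log-concave offspring law. Within the negative binomial family, the geometric law is the exact worst-case boundary unless NP = RP. Under Assumption 1, decay across generations is also a computational barrier, which supports the concern of Zhang et al. (2024). For $1\le\alpha<\infty$, however, sampling the posterior is tractable while maximizing it is NP-hard.

Three questions remain open: (1) the true mixing exponent, (2) hardness for kernels with immediate onset and untied times, including the Gaussian-exponential kernel, and (3) the complexity of the hard cases on data generated by the model itself.

## Supplement A. Proof of Theorem 1

For a function $f$ on a family of edge sets closed under deletion, write

$$Df(\sigma)=\max_{e\in\sigma}|f(\sigma)-f(\sigma-e)|,\qquad Df(\emptyset)=0.$$

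We will bound $\mathbb E|f-\mathbb Ef|$ by a polynomial multiple of $\mathbb E\,Df$.

### A.1. Log-Concave Vertex Weights

An *instance* consists of a simple graph, weights $\lambda_e>0$, and a log-concave sequence $s_a$ at each vertex $a$. Its law on edge sets is

$$\nu(\sigma)\propto\prod_{e\in\sigma}\lambda_e\prod_a s_a(d_a),$$

where $d_a$ is the degree of $a$ in $\sigma$. Put $r_a(k)=s_a(k+1)/s_a(k)$, with $0/0=0$. This ratio is nonincreasing in $k$.

**Lemma 1.** *Suppose that the graph has $N$ edges and degrees at most $\Delta$, and that $\lambda_{ab}r_a(0)r_b(0)\le\Gamma$ for every edge $ab$. With $B=1+\Delta\Gamma$,*

$$\mathbb E_\nu|f-\mathbb E_\nu f|\le 8N^2B^2\,\mathbb E_\nu Df.$$

**Proof.** If $s_a(1)>0$, the *shift* $\nu^a$ is obtained by replacing $s_a(k)$ with $s_a(k+1)$. Conditioning on the absence of an edge deletes it. Conditioning on its presence deletes it and shifts both endpoints. These operations preserve the hypotheses.

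*Step 1: $\nu^a\le B\nu$.* The density of $\nu^a$ with respect to $\nu$ is $r_a(d_a)/\mathbb E r_a(d_a)$. Let $\rho=\mathbb E r_a(d_a)/r_a(0)$. Then $\nu(d_a=0)\le\rho$, and

$$\nu(d_a\ge1)\le\sum_{b\sim a}\mathbb E\big[1\{ab\notin\sigma\}\lambda_{ab}r_a(d_a)r_b(d_b)\big]\le\Delta\Gamma\rho.$$

Hence $1\le B\rho$, and the density is at most $1/\rho\le B$.

*Step 2: Comparing a law with its shift.* We claim that

$$|\mathbb E_{\nu^a}f-\mathbb E_\nu f|\le2(N+1)B\,\mathbb E_\nu Df.\tag{2}$$

Following Chen and Gu (2024), generate $X\sim\nu^a$ and $Y\sim\nu$ one edge at a time. We maintain the property that one of the two remaining instances is the shift of the other at a single vertex $c$.

Suppose that $c$ has an unrevealed edge. Because $r_c$ is nonincreasing, the expected degree of $c$ is no larger under the shifted law. So some unrevealed edge $cc'$ has no larger probability under that law. Reveal it in both copies with a common uniform variable.

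If the outcomes agree, the property persists. Otherwise, the edge is present only in the unshifted copy. That copy is now shifted at both $c$ and $c'$, so it is the shift of the other copy at $c'$. The property persists with the roles exchanged.

If $c$ has no unrevealed edge, the remaining laws coincide, and we reveal any edge identically in both copies.

After $t$ edges have been revealed, let $U_t$ agree with $Y$ on those edges and with $X$ on the others. Call $t$ *good* if the remaining instance of $X$ is the shifted one, or if $t=N$. Step 1, applied conditionally on the history, gives

$$\mathbb P(t\text{ is good},\ U_t=\sigma)\le B\,\mathbb P(Y=\sigma)=B\nu(\sigma).\tag{3}$$

The times $0$ and $N$ are good, with $U_0=X$ and $U_N=Y$. Consider consecutive good times $s<t$. If the copies agree at step $s+1$, then $t=s+1$ and $U_t=U_s$. Otherwise, that step reveals an edge $e$ present only in $Y$. The copies then agree until an edge $e'$ appears only in $X$, or until no edges remain. Thus $U_t-e$ equals $U_s-e'$ or $U_s$. In every case,

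$$|f(U_t)-f(U_s)|\le Df(U_t)+Df(U_s).$$

Summing and using (3) proves (2).

*Step 3: Revealing one edge.* Let $e=ab$ have positive probability. Let $\nu_0$ and $\nu_1$ be the laws of the other edges given its absence and presence. Then $\nu_1=(\nu_0^a)^b$. View $f$ as a function of the other $N-1$ edges, with $e$ absent. Two applications of (2), together with Step 1, give

$$|\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f|\le4NB^2\,\mathbb E[Df\mid e\notin\sigma].$$

Also, $|\mathbb E[f\mid e\in\sigma]-\mathbb E_{\nu_1}f|\le\mathbb E[Df\mid e\in\sigma]$. Add these bounds and multiply by $2\nu(e\in\sigma)\nu(e\notin\sigma)$ to obtain

$$\mathbb E\big|\mathbb E[f\mid 1_{e\in\sigma}]-\mathbb Ef\big|\le8NB^2\,\mathbb E\,Df.$$

Apply this bound conditionally to each of the $N$ increments of the martingale that reveals the edges in a fixed order. ∎

### A.2. Removing the Factorials

First, each $q_u$ is log-concave. It is proportional to the coefficient sequence of $G(1-H_u+z)$. The substitution $z\mapsto1+z$ preserves log-concavity of a polynomial's coefficients (Hoggar 1974, Brenti 1994). Rescaling, truncating $G$, and passing to the limit gives the claim.

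Now give $(\sigma,\kappa)$, with $\kappa\in(0,\infty)^n$, the joint density

$$\frac1Z\prod_{(u,v)\in\sigma}w_{uv}\prod_uq_u(k_u)\,\kappa_u^{k_u}e^{-\kappa_u}.\tag{4}$$

Then $\sigma\sim\pi$. Given $\sigma$, the $\kappa_u$ are independent gamma variables with shapes $k_u+1$ and rate one.

**Lemma 2.** *The marginal density of $\kappa$ is log-concave.*

**Proof.** We use the following results of Brändén and Huh (2020, Example 2.26, Theorem 2.30, Corollary 2.32, and Theorem 3.2).

1. Nonnegative linear forms are Lorentzian. So is $\sum_k\binom nk s(k)z^ky^{n-k}$ when $s$ is log-concave.
2. Products of Lorentzian polynomials are Lorentzian, and Lorentzian polynomials are log-concave on the positive orthant.
3. A homogeneous linear operator $T$ on polynomials of degree at most $n$ in each $z_u$ preserves the Lorentzian property if its symbol $T[\prod_u(z_u+y_u)^n]$ is Lorentzian.

The polynomial $P(z_0,\dots,z_n)=\prod_v(z_0+\sum_{u<v}w_{uv}z_u)$ is therefore Lorentzian. Put $q_0\equiv1$, and let $T$ multiply the monomial $\prod_uz_u^{k_u}$ by $\prod_uq_u(k_u)$. Its symbol is

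$$\prod_{u=0}^n\ \sum_{k=0}^n\binom nk q_u(k)z_u^ky_u^{n-k},$$

which is Lorentzian. Hence $TP$ is log-concave on the positive orthant. The density of $\kappa$ is proportional to $e^{-\sum_u\kappa_u}(TP)(1,\kappa)$. ∎

### A.3. Conductance

Let $\bar f(\kappa)=\mathbb E[f(\sigma)\mid\kappa]$ and $S=\sum_u\kappa_u$. Because $|\sigma|\le n-1$, we have $\mathbb E[S^2\mid\sigma]\le4n^2$.

Given $\kappa$, the law of $\sigma$ is an instance on a bipartite graph with a parent copy and a child copy of each event. The edge weights are $w_{uv}\kappa_u$. Parent copies carry $q_u$, and child copies carry $(1,1,0,\dots)$. Lemma 1 applies with $N\le n^2/2$, $\Delta=n$, and $\Gamma=\Lambda S$. Therefore,

$$\mathbb E|f-\bar f|\le2n^4\,\mathbb E\big[(1+n\Lambda S)^2Df\big]\le18n^8\Lambda^2\,\mathbb E\,Df.\tag{5}$$

Differentiation gives $\partial_u\bar f=\mathbb E[(f-\bar f)k_u\mid\kappa]/\kappa_u$. Write $k_u$ as a sum over the links $e$ out of $u$, and use

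$$|f(\sigma)-\bar f|\le|f(\sigma-e)-\bar f|+Df(\sigma).$$

Adding such a link multiplies (4) by at most $\Lambda\kappa_u$. Hence

$$|\partial_u\bar f|\le n\Lambda\,\mathbb E\big[|f-\bar f|\ \big|\ \kappa\big]+\mathbb E\big[(k_u/\kappa_u)Df\ \big|\ \kappa\big].$$

We have $\mathbb E[k_u/\kappa_u\mid\sigma]\le1$. Summing over $u$ and using (5) yields

$$\mathbb E\|\nabla\bar f\|\le19n^{10}\Lambda^3\,\mathbb E\,Df.$$

A random vector $\kappa$ with a log-concave density satisfies

$$\mathbb E|g(\kappa)-\mathbb Eg(\kappa)|\le C\,(\mathbb E\|\kappa\|^2)^{1/2}\,\mathbb E\|\nabla g(\kappa)\|$$

for bounded locally Lipschitz $g$, where $C$ is absolute (Kannan et al. 1995, Bobkov 1999). By Lemma 2, this applies to $\bar f$. Together with (5), it gives

$$\mathbb E_\pi|f-\mathbb E_\pi f|\le Cn^{11}\Lambda^3\,\mathbb E_\pi Df.\tag{6}$$

The weights in Step 2 of Algorithm 1 sum to at most $1+\Lambda\sum_u(k_u+1)\le3n\Lambda$. So any given link is deleted with probability at least $1/(6n^2\Lambda)$. Taking $f$ to be an indicator in (6) and using reversibility, the conductance $\Phi$ is at least $1/(Cn^{13}\Lambda^4)$.

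For a lazy reversible chain, the spectral gap is at least $\Phi^2/2$ (Sinclair and Jerrum 1989). The total variation distance after $t$ steps from $\emptyset$ is then at most $\pi(\emptyset)^{-1/2}e^{-t\Phi^2/2}$. Choosing parents in time order shows that $1/\pi(\emptyset)=Z\le(3n\Lambda)^n$. This proves the mixing bounds.

### A.4. From Sampling to the Likelihood

We use the reduction of Jerrum et al. (1986). Let $Z_j$ be (1) for the first $j$ events in the same window, with $Z_0=1$. For those data,

$$\mathbb P(\text{event }j\text{ is an immigrant})=Z_{j-1}/Z_j.\tag{7}$$

Whenever these probabilities are at least inverse polynomial, polynomially many approximate samples estimate all of them within factors $e^{\varepsilon/n}$ with probability at least $3/4$. Their product is $1/Z$. Here each is at least $1/(3n\Lambda)$, which completes the proof of Theorem 1. ∎

## Supplement B. A Planar Layout

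Choose the unit of length so that $1/\sqrt2<r_0<1$. Fix a rational $\tau\in(t_0,t_1)$ with $2\tau>t_1$. We place events at times $0$, $\tau$, and $2\tau$, in a window large enough that every $H_u=1$. Links then join only consecutive time layers.

One layer will consist of points of the unit square lattice, called *sites*. An event in an adjacent layer can be linked only to:

- the site at its own location, if it lies on a lattice point;
- the two endpoints, if it lies at the midpoint of a lattice edge;
- the sites at the corners, if it lies at the center of a unit square.

We describe data with coincident events. No displacement used lies on the boundary of the support of $h$. Moving each event by at most a small $\eta$ therefore preserves zero weights and multiplies the weight of each structure by $e^{O(n\eta)}$. So times and locations can be made distinct, with negligible effect, using polynomially many digits.

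Color the lattice points black and white as on a chessboard.

**Lemma 3.** *Given a planar graph $(V,E)$ and an integer $K$, one can construct, in time polynomial in $|V|$ and $K$, disjoint lattice cycles $C_i$, $i\in V$, each of length at least $K$. Their points are the sites, and:*

1. *for each $ij\in E$, there is a unit "edge square" whose only sites are a black site of $C_i$ and a black site of $C_j$, and distinct edge squares share no site;*
2. *for each $i\in V$, there is a unit "vertex square" whose only sites are one black and two white sites of $C_i$.*

**Proof.** A planar graph has a visibility representation on a grid of linear side length, computable in polynomial time (Tamassia and Tollis 1986). Vertices are disjoint horizontal segments $[a_i,b_i]\times\{y_i\}$. Edges are nonoverlapping vertical segments that meet only the segments of their endpoints.

Replace vertex $i$ with the rectangle $[10a_i-3,10b_i+3]\times[10y_i-1,10y_i+1]$. For an edge $ij$ at abscissa $x$ with $y_i<y_j$, attach

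$$[10x-1,10x]\times[10y_i,10y_i+5]\ \text{ to } i,\qquad[10x,10x+1]\times[10y_i+5,10y_j]\ \text{ to } j.$$

This produces simple polygons that touch only at one point for each edge, where a northeast corner meets a southwest corner.

Dilate by an even integer at least $\max(K,4)$, and move every side inward by $1/2$. The boundaries become disjoint cycles in $(\mathbb Z+\frac12)^2$. All convex northeast and southwest corners have the same color, which we call black. The edge squares are centered at the former contact points. The vertex square of $i$ lies just inside the northeast corner of its rectangle. ∎

Write $\mathrm{vc}$ for the size of a minimum vertex cover. Computing it for planar graphs is NP-hard (Garey et al. 1976). For $x\in\{0,1\}^V$, let $|x|=\sum_ix_i$, and let $U(x)$ count the edges with both endpoints equal to zero. Then

$$|x|+U(x)\ge\mathrm{vc}.\tag{8}$$

## Supplement C. Proof of Theorem 2

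Constants $c,C>0$ now depend only on the model. When $H_u=1$,

$$k!\,q_u(k)=\frac{\mathbb E[X^ke^{-X}]}{\mathbb Ee^{-X}}=(1+\beta)^{-k}\int\kappa^ke^{-\kappa}\varrho(d\kappa).$$

Here $e^{-\kappa}\varrho(d\kappa)$ is a probability law, and $\varrho$ has a density of order $\kappa^{\alpha-1}$ for large $\kappa$. Put the sites at time $0$ and all other events, called children, at time $\tau$. Expanding the product shows that

$$Z=\mathbb E\prod_{\text{children }v}\Big(1+\sum_u\frac{w_{uv}\kappa_u}{1+\beta}\Big),\tag{9}$$

where the $\kappa_u$ are independent with that law. A child at a midpoint contributes $1+(\kappa_u+\kappa_{u'})/b$. A child at a square center contributes $1+\sum_u\kappa_u/b'$, summed over the sites of the square. Both $b$ and $b'$ are positive constants.

### C.1. A Cycle Stores One Bit

**Lemma 4.** *Let $\ell$ be even and sufficiently large, let $M\ge\ell^5$, and put $\delta=M^{-1/8}$. With cyclic indices, let $(\kappa_1,\dots,\kappa_\ell)$ have law proportional to*

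$$\prod_{i=1}^\ell(b+\kappa_i+\kappa_{i+1})^Me^{-\kappa_i}\varrho(d\kappa_i),$$

*and set $z_i=\kappa_i/(2M)$.*

1. *Except with probability at most $e^{-\ell}$, the vector $z$ is within $2\delta$ of $(1,0,\dots,1,0)$ or $(0,1,\dots,0,1)$ in the maximum norm. The two cases are equally likely.*
2. *We have $\mathbb Ez_i^j\le5^j$ for $1\le j\le\ell$.*

**Proof.** Put $\varphi(y)=y-1-\log y$ and

$$\psi(s)=\exp\Big\{-M\varphi\Big(\frac{b+s}{2M}\Big)\Big\}\le1.$$

The law is $I^{-1}\prod_i\psi(\kappa_i+\kappa_{i+1})\varrho(d\kappa_i)$ for a normalizing constant $I$. We have $\varphi(y)\ge c\min\{(y-1)^2,|y-1|\}$, and hence $\int_0^\infty\psi\le C\sqrt M$.

Restrict the odd coordinates to $[\sqrt M,2\sqrt M]$ and the even ones to $[2M,2M+\sqrt M]$. These intervals have $\varrho$-masses at least $cM^{\alpha/2}$ and $cM^{\alpha-1/2}$. Each factor $\psi$ is at least $c$ there. Thus

$$I\ge c^\ell M^{\ell(3\alpha-1)/4}.\tag{10}$$

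Next, $\int\sup_{s\ge\kappa}\psi(s)^{1/2}\varrho(d\kappa)\le CM$. For any set $A$, extracting the square root of one factor and using (10) gives

$$\mathbb P(\kappa_i+\kappa_{i+1}\in A)\le M^{C\ell}\sup_{s\in A}\psi(s)^{1/2}.\tag{11}$$

For $t\ge4$, this implies $\mathbb P(z_i\ge t)\le M^{C\ell}e^{-Mt/8}\le e^{-Mt/16}$, which proves part 2.

Let $\mathcal A$ be the event that $|\kappa_i+\kappa_{i+1}-2M|\le\delta M/\ell$ for all $i$. By (11) and $M\ge\ell^5$,

$$\mathbb P(\mathcal A^c)\le\ell M^{C\ell}\exp(-cM^{3/4}/\ell^2)\le e^{-2\ell}.$$

On $\mathcal A$, all odd coordinates are within $\delta M$ of $\kappa_1$, and all even coordinates are within $\delta M$ of $2M-\kappa_1$.

Let $\mathcal B$ be the event $2\delta M\le\kappa_1\le2M-2\delta M$. On $\mathcal A\cap\mathcal B$, every coordinate is at least $\delta M$, where the density of $\varrho$ is at most $C(\delta M)^{\alpha-1}$. Drop one factor $\psi$ and integrate along the remaining path. By (10),

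$$\mathbb P(\mathcal A\cap\mathcal B)\le\frac{C^\ell(\delta M)^{\ell(\alpha-1)}\cdot2M\cdot M^{(\ell-1)/2}}{I}\le C^\ell M^{1/2-\ell(1-\alpha)/8}\le e^{-2\ell}.$$

The last inequality uses $\alpha<1$. On $\mathcal A\setminus\mathcal B$, one of the two patterns holds. Rotating the cycle exchanges them, so they are equally likely. ∎

### C.2. The Reduction

Given a planar graph, set $R=10|V|+20$ and $J=R(3|E|+|V|)$. Apply Lemma 3 with cycles of length at least $8J$ and large enough for Lemma 4. Choose a polynomially bounded $M$ that exceeds the fifth power of every cycle length and satisfies $b'/(2M)\le\delta\le1/(20J)$.

The first data set has $M$ children at the midpoint of each cycle edge. Call its sum $Z^\circ$. The second adds $R$ children at the center of each edge square and $R(\deg i+1)$ children at the center of the vertex square of each $i$. This adds $J$ children in total. By (9),

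$$Z/Z^\circ=(2M/b')^J\,\mathbb E\Psi^R.\tag{12}$$

In this expectation, the cycles are independent with the laws in Lemma 4. The variable $\Psi$ is a product of $J/R$ factors of the form $b'/(2M)+\sum_uz_u$: one for each edge square and $\deg i+1$ for the vertex square of $i$.

Set $x_i=1$ if the black sites of $C_i$ have $z\approx1$, and $x_i=0$ if the white sites do. Replacing each factor by its nearest integer turns $\Psi$ into

$$\prod_{ij\in E}(x_i+x_j)(2-x_i)(2-x_j)\prod_{i\in V}(2-x_i)=2^{|E|+|V|-|x|}\,1\{U(x)=0\}.$$

Each nonzero factor has relative error at most $7\delta$, and each factor replaced by zero is at most $5\delta$. Put $A=|E|+|V|-\mathrm{vc}$. When every cycle follows a pattern, (8) and $10\delta\le1/2$ give

$$\Psi^R\le(1+7\delta)^J\big\{2^{|E|+|V|-|x|}(10\delta)^{U(x)}\big\}^R\le2\cdot2^{RA}.$$

The pattern of a minimum cover has probability at least $4^{-|V|}$, and on it $\Psi^R\ge(1-7\delta)^J2^{RA}\ge2^{RA}/2$.

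By Hölder's inequality and Lemma 4, $\mathbb E\Psi^{2R}\le16^{2J}$.The event that some cycle follows neither pattern therefore contributes at most $16^J(|V|e^{-8J})^{1/2}\le1$ to $\mathbb E\Psi^R$. Consequently,

$$\big|\log_2\mathbb E\Psi^R-RA\big|\le2|V|+2.$$

Because $2|V|+4<R/2$, factor-two approximations of $Z$ and $Z^\circ$ determine $\mathrm{vc}$ through (12).

For $t$ distant copies of a data set with $n_0$ events, the sum is $Z^t$. An error of $(tn_0)^{1-\varepsilon}$ in its logarithm gives an error of at most $n_0t^{-\varepsilon}$ in $\log Z$. A polynomially large $t$ proves part 1 of the theorem.

For part 2, note that $\int\kappa^ke^{-\kappa}\varrho(d\kappa)$ has order $\Gamma(k+\alpha)$ for large $k$. Ratios of consecutive moments are thus $O(k+1)$. The probabilities in (7) are then at least $c/n$ on our data sets and their initial segments. A polynomial-time sampler would give likelihood evaluation. That would solve an NP-hard problem with bounded error, which implies NP = RP.

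For part 3, use one cycle with $M=\ell^5$ children per edge, so that $n=\ell+\ell^6$. Let $Y$ be the number of children with black parents minus the number with white parents. Its law is symmetric.

Given $\kappa$, the children choose their attributions independently, with the weights in (9). On either pattern, each chooses its fertile neighbor with probability at least $0.9$. Lemma 4 and Hoeffding's inequality give $\pi(|Y|\le2)\le2e^{-\ell}$. One update changes $Y$ by at most two. Testing the spectral gap with the indicator of $\{Y>0\}$ bounds it by $Ce^{-\ell}$. ∎

## Supplement D. Proof of Theorem 3

Absorb the constant $m/(m+\alpha)$ into the link weights. A parent with $k$ children then has weight $F(k)=\Gamma(k+\alpha)/\Gamma(\alpha)$, which is log-convex.

Use Lemma 3, with sites at time $0$. At time $\tau$, place $M$ children at the midpoint of each cycle edge. Add two children at the center of each edge square, and one child at the location of one white site of each cycle. There are $J=2|E|+|V|$ additional children.

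The log-weight is convex in the numbers of a midpoint's children assigned to its two parents and to the background. Hence some maximizer assigns each group of $M$ children entirely to one option. Each site then receives $0$, $M$, or $2M$ of these children.

Let $\omega$ be the midpoint link weight, and put $\theta=\omega F(2M)^{1/(2M)}$. For large $M$, we have $\theta\ge2$. Ignore the additional children for now, and divide the weight by $\theta$ for every midpoint child. Then:

- a site with $0$ or $2M$ children contributes $1$;
- a site with $M$ children contributes $F(M)/F(2M)^{1/2}\le M^C2^{-M}$, by Stirling's formula;
- a group assigned to the background contributes $\theta^{-M}\le2^{-M}$.

The additional children, optimally assigned, contribute a factor between $1$ and $(CM)^J$. Take $M$ to be a large constant multiple of $J^2$. The last two cases cannot then occur in this maximizer. So on each cycle, all midpoint children go to the black sites ($x_i=1$) or all go to the white sites ($x_i=0$).

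No site is adjacent to two groups of additional children, so these groups can be optimized separately. An edge square contributes a fixed value of order $M^2$ if its edge is covered, and a constant otherwise. The single child of $C_i$ contributes a fixed value of order $M$ if $x_i=0$, and a constant otherwise.

The maximum weight is therefore an explicit factor times

$$\max_xA_1^{|x|}A_2^{U(x)},$$

where $A_1$ and $A_2$ are explicit and have orders $M^{-1}$ and $M^{-2}$. For large $M$, we have $A_2\le A_1\le1/2$, and (8) shows that this maximum is $A_1^{\mathrm{vc}}$. The weight of a most probable structure thus determines $\mathrm{vc}$. ∎

## Supplement E. Proof of Theorem 4

Goldberg et al. (2015) prove the following. For a sufficiently large fixed $\lambda>1$, the sum $\mathcal I=\sum_x\lambda^{|x|}$ over the independent sets of a planar graph has no fully polynomial randomized approximation scheme unless NP = RP. We reduce this problem to likelihood evaluation.

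Put $a_j=m_je^{m_1-m_{j+1}}$, so that $a_1>a_2\ge0$. When every $H_u=1$,

$$Z=\sum_\sigma\prod_{(u,v)\in\sigma}w_{uv}\,a_{\mathrm{gen}(v)},$$

where $\mathrm{gen}(v)$ is the generation of $v$. Place the sites of Lemma 3 at time $\tau$, and let $y_u\in\{0,1\}$ be the generation of site $u$. We construct factors in these variables.

*Single-site factors.* At the location of $u$, put $n_u$ events at time $0$ and $n'_u$ events at time $2\tau$. Let $w_0$ be the link weight at spatial distance zero. Up to a known constant, these events contribute

$$\big(n_uw_0a_1\zeta^{n'_u}\big)^{y_u},\qquad\zeta=\frac{1+w_0a_2}{1+w_0a_1}<1.$$

For large $P$, choose $n'_u$ so that $w_0a_1\zeta^{n'_u}\in[\zeta P^{-2},P^{-2}]$. A choice of $n_u=O(P^3)$ then realizes any base in $[1/P,P]$ with relative error at most $1/P$.

*Pair factors.* An event at time $2\tau$ adjacent to exactly two sites, with link weight $w$, contributes

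$$\phi(y,y')=1+w(a_{y+1}+a_{y'+1}).$$

Because $a_1\ne a_2$, the strict arithmetic-geometric mean inequality gives

$$\vartheta=\phi(0,0)\phi(1,1)/\phi(0,1)^2<1.$$

Thus $L$ such events contribute $\vartheta^{Lyy'}$, up to a known constant and single-site factors with bases $e^{O(L)}$. Since $1\{y=y'\}=1-y-y'+2yy'$, we may equally write this contribution as $\vartheta^{(L/2)1\{y=y'\}}$, up to factors of the same kind.

Place $L$ such events at each cycle-edge midpoint and at each edge-square center. Choose one black site $b_i$ on each cycle. Cancel the unwanted single-site factors, and give each $b_i$ the factor $\lambda^{y_{b_i}}$. If $L=O(\log(|V|/\varepsilon))$, polynomially many events make $Z$ equal, up to a known constant and a factor $e^{\pm\varepsilon}$, to

$$Z'=\sum_y\prod_{i\in V}\lambda^{y_{b_i}}\prod_{\text{cycle edges }uu'}\eta_1^{1\{y_u=y_{u'}\}}\prod_{\text{edge squares }uu'}\eta_2^{y_uy_{u'}}.$$

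Here $\eta_1$ and $\eta_2$ can be made smaller than any prescribed inverse polynomial.

Call a cycle *occupied* if its black sites equal one and its white sites equal zero. The alternating configurations whose occupied cycles form an independent set show that $Z'\ge\mathcal I$.

For the reverse bound, let $\ell$ be the largest cycle length. The nonalternating states of one cycle have total internal weight at most $\xi=2\lambda\{(1+\eta_1)^\ell-1\}$. Bound the edge-square factors by one unless both cycles are occupied. This gives

$$Z'\le(1+\xi)^{|V|}\sum_{x\subseteq V}\lambda^{|x|}\eta_2^{e(x)},$$

where $e(x)$ counts the edges inside $x$. Under the law defined by this last sum, deleting one endpoint shows that a given edge lies inside $x$ with probability at most $\lambda\eta_2$. Therefore,

$$\mathcal I\le Z'\le\frac{(1+\xi)^{|V|}}{1-|E|\lambda\eta_2}\,\mathcal I\le e^{\varepsilon}\mathcal I$$

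for a suitable logarithmic $L$. This proves the claim for likelihood evaluation.

Identity (7) also holds in this model. On these data sets and their initial segments, its probabilities are at least $c/n$. The claim for soft clustering follows. ∎
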